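# Stochastic Gradient Methods for Strongly Convex Mean-Semideviation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong convexity speeds up stochastic gradient methods for expected-value problems and for nested compositions of smooth functions. We ask whether it also does so for the standard three-level example, the minimization of a mean-semideviation risk of order $p\ge1$, whose components are not smooth. For bounded convex Lipschitz losses and an optimally strongly convex objective, we show that the minimax error after $N$ oracle queries is of the exact order $N^{-\min\{p/2,\,1/p\}}$. This holds for both the objective gap and the squared distance to the solution set, with no logarithmic factor and no dependence on the dimension. Strong convexity therefore improves the exponent if and only if $1<p<2$, and the easiest order is $p=\sqrt2$. The upper bound is attained by a primal-dual stochastic gradient method that does not need to know the strong convexity parameter. The lower bound holds already for one-dimensional risk-averse least squares.

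## 1 Introduction

Stochastic gradient methods minimize the expectation of a convex Lipschitz loss with error $\mathcal O(N^{-1/2})$ after $N$ samples, and strong convexity reduces the error to $\mathcal O(N^{-1})$ [7, 12]. Yang, Wang and Fang [17] proved a similar gain for nested expectations. For an optimally strongly convex composition of $T$ smooth levels, their method has mean squared error $\mathcal O(N^{-4/(3+T)})$, which is $\mathcal O(N^{-2/3})$ for three levels.

The three-level example in [17], written in terms of a loss $\ell$, is the *mean-semideviation problem*

$$\min_{x\in\mathcal X}\ F(x)=\rho\big(\ell(x,\omega)\big),\qquad \rho(Z)=\mathbb E Z+\lambda\Big(\mathbb E\big[(Z-\mathbb EZ)_+^p\big]\Big)^{1/p}. \tag{1.1}$$

Here $\mathcal X\subset\mathbb R^d$ is closed and convex, $p\ge1$ and $0<\lambda\le1$. The risk measure $\rho$ is coherent, so $F$ is convex whenever $\ell(\cdot,\omega)$ is convex [14]. The experiments in [17] solve (1.1) with $p=2$ and a least-squares loss. The distribution of $\omega$ is accessed through a Sample Oracle ($\mathcal{SO}$):

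- Given a query $x\in\mathcal X$, the $\mathcal{SO}$ draws a fresh independent sample $\omega$.
- It returns the value $\ell(x,\omega)$ and a subgradient $\widetilde\nabla\ell(x,\omega)$.

This example does not satisfy the hypotheses of the three-level theorem uniformly. For $p>1$ the outer map $t\mapsto t^{1/p}$ is not Lipschitz near zero, and for $p<2$ the middle map $t\mapsto t_+^p$ has no Lipschitz derivative. This leads to the question studied here: *how much does strong convexity help in problem (1.1)?*

Two familiar approaches do not settle it. The first tracks the inner expectations by running averages and substitutes them into the chain rule. Its analysis needs a gradient that is Lipschitz in the tracked quantities, which fails here. The second lifts (1.1) to a saddle point problem with auxiliary variables. The lifted problem is not strongly convex in those variables and is linear in the multiplier, so the usual bounds are no better than $N^{-1/2}$.

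Rates for two-level compositions were obtained in [16] and extended to $T$ levels in [17]. Later work removed the dependence of the exponent on $T$ when the components are smooth [1, 9], and [13] proved asymptotic convergence for non-smooth components. For mean-semideviations, [4] gave central limit theorems. Kalogerias and Powell [11] treated strongly convex losses under additional regularity conditions, and obtained mean squared errors $\mathcal O(N^{-1/2})$ for $p>1$ and $\mathcal O(N^{-2/3})$ for $p=1$. Zhang and Lan [18] obtained the rate $\mathcal O(N^{-1/2})$ for $p=1$ without such conditions. They also showed that strong convexity need not help when the outer function is non-smooth. The closest work is that of Jia, Lan and Zhang [8], who introduced the lifting used below. For convex losses and $p>1$, under moment assumptions weaker than our boundedness assumption, they proved a nearly optimal rate between $N^{-1/(2p)}$ and $N^{-1/2}$, depending on the deviation at the solution. We know of no earlier uniform rate faster than $N^{-1/2}$ for (1.1), for any $p$.

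In this paper we determine the minimax rate for every $p$. It is $N^{-\kappa}$, where

$$\kappa=\min\{p/2,\ 1/p\}. \tag{1.2}$$

Each inner expectation contributes one exponent. The mean can be located only to accuracy $N^{-1/2}$, and an atom of the loss near the mean turns this into an error $N^{-p/2}$. The $p$-th moment can hide an event of probability $1/N$, and the outer root turns this into an error $N^{-1/p}$. Our main result is that, in any dimension, a stochastic gradient method pays no more than these two errors. Table 1 summarizes the rates.

| Order | Earlier uniform bound (convex) | Optimally strongly convex |
|---|---|---|
| $p=1$ | $\mathcal O(N^{-1/2})$ [18] | $\Theta(N^{-1/2})$ [*] |
| $1<p\le\sqrt2$ | $\widetilde{\mathcal O}(N^{-1/(2p)})$ [8] | $\Theta(N^{-p/2})$ [*] |
| $p\ge\sqrt2$ | $\widetilde{\mathcal O}(N^{-1/(2p)})$ [8] | $\Theta(N^{-1/p})$ [*] |

Table 1: Worst-case objective gap for (1.1) after $N$ queries. The bounds in [8, 18] allow unbounded losses. Entries marked [*] are proved here, for bounded losses.

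**Paper Organization.** Section 2 presents the algorithm and its convergence rate. Section 3 gives the matching lower bound. Section 4 discusses consequences, including those for risk-averse regression. The appendices contain the detailed proofs.

**Notation and Definitions.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm in $\omega$, $p'=p/(p-1)$, and $\Pi$ for Euclidean projection. The optimal value of (1.1) is $F^*$ and the solution set is $\mathcal X^*$. The letter $C$ denotes a positive constant that depends only on $p$ and may change from line to line.

## 2 An Algorithm Based On A Fixed Estimation Error

We begin by separating the mean from the deviation. Let

$$M(x)=\mathbb E\,\ell(x,\omega),\qquad S(x,y)=\|(\ell(x,\omega)-y)_+\|_p,\qquad \Phi(x,y)=y+\lambda S(x,y).$$

The function $\Phi$ is jointly convex. It is nondecreasing and 1-Lipschitz in $y$, because $0\le S(x,y)-S(x,y+h)\le h$ for $h\ge0$. Hence the *shifted objective*

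$$F_\delta(x)=\Phi\big(x,M(x)+\delta\big)$$

is jointly convex in $(x,\delta)$, and $F_0=F$. As in [8], for $p>1$ we have

$$F_\delta(x)=\inf_{y\in\mathbb R,\,s>0}\ \max_{0\le\theta\le1}\Big\{y+\lambda\Big(\frac{\mathbb E(\ell(x,\omega)-y)_+^p}{p\,s^{p-1}}+\frac s{p'}\Big)+\theta\big(M(x)+\delta-y\big)\Big\}. \tag{2.1}$$

### 2.1 An Anchored Stochastic Gradient Method

The method estimates the mean once, at an anchor point $x_0$. It accepts the resulting unknown error $\delta$ and minimizes $F_\delta$ instead of $F$. The quantity $M(x)+\delta$ then has an unbiased estimate whose noise is proportional to $\|x-x_0\|$.

The variables $x,y,\theta$ take projected gradient steps, as in [12]. The scale $s$ has a heavy-tailed gradient, so it is chosen by multiplicative weights on a grid. Anchoring is familiar from variance reduction [10], and sampling a gradient on a segment is used in [3]. The weight update is the multi-rate Prod rule of [2, 6]. Combining such a rule with the curvature of the losses follows an idea in [5].

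**Assumption 2.1.** For every $\omega$, the function $\ell(\cdot,\omega)$ is convex on $\mathcal X$, with $0\le\ell\le1$ and $\|\widetilde\nabla\ell\|\le G$. The set $\mathcal X^*$ is nonempty.

**Assumption 2.2.** The objective is optimally strongly convex in the sense of [17]. That is, for some $\mu>0$,
$$F(x)-F^*\ge\mu\,\mathrm{dist}(x,\mathcal X^*)^2\quad\text{for all }x\in\mathcal X.$$

Given an iteration count $n$ and an accuracy $\varepsilon\in[n^{-\kappa},1]$, let $\Gamma=\max\{1,\varepsilon^{2-p}\}$ and $J=\lceil2/\varepsilon\rceil$. The stepsizes are

$$\gamma=\frac{\Gamma\log(9n)}{n\varepsilon},\qquad \alpha=\frac{c_1}{n\gamma},\qquad \beta_j=\frac{c_2\log(ej)}{n\varepsilon}\quad(1\le j\le J), \tag{2.2}$$

where $c_1,c_2\in(0,1]$ depend only on $p$.

---

**Algorithm 1** Anchored Semideviation Gradient Method (ASG)

**Input:** $x_0\in\mathcal X$, $\mathcal{SO}$, $n$, $\varepsilon$.

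Query the $\mathcal{SO}$ $n$ times at $x_0$, and let $\widehat m$ be the average loss. Set $x_1=x_0$, $y_1=\widehat m$, $\theta_1=0$ and $w_{j,1}=1/(2j^2)$ for $1\le j\le J$.

**for** $k=1,\dots,n$ **do**

1. Set $s_k=\sum_j\beta_jw_{j,k}\,j\varepsilon\big/\sum_j\beta_jw_{j,k}$.
2. Query the $\mathcal{SO}$ at $x_k$. Set $Y_k=(\ell(x_k,\omega_k)-y_k)_+$ and $q_k=(Y_k/s_k)^{p-1}$.
3. Query the $\mathcal{SO}$ at a uniformly random point of the segment $[x_0,x_k]$, obtaining a subgradient $\widetilde g_k$. Set $h_k=\widehat m+\langle\widetilde g_k,x_k-x_0\rangle-y_k$.
4. Update
$$\begin{aligned}
x_{k+1}&=\Pi_{\mathcal X}\{x_k-\alpha G^{-2}(\theta_k+\lambda q_k)\widetilde\nabla\ell(x_k,\omega_k)\},\\
y_{k+1}&=\Pi_{[-1,2]}\{y_k-\alpha(1-\theta_k-\lambda q_k)\},\\
\theta_{k+1}&=\Pi_{[0,1]}\{\theta_k+\gamma h_k\},\\
w_{j,k+1}&=w_{j,k}(1+\beta_jr_{j,k}),\qquad r_{j,k}=(1-q_k^{p'})(s_k-j\varepsilon)/p'.
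\end{aligned}$$

**end for**

**Output:** $\bar x_n$, where $\bar x_t=\frac1t\sum_{k\le t}x_k$.

When $p=1$, omit $s_k$ and $w_{j,k}$, and set $q_k=\mathbf 1\{Y_k>0\}$.

---

One run makes $3n$ queries. Each iteration costs one projection onto $\mathcal X$ and $\mathcal O(d+1/\varepsilon)$ arithmetic operations.

### 2.2 Convergence Rate of ASG

The first result does not use Assumption 2.2.

**Theorem 2.1** (One run of ASG). *Let Assumption 2.1 hold. There are $c_1,c_2>0$, depending only on $p$, such that for all $n\ge1$, $\varepsilon\in[n^{-\kappa},1]$ and $x_0\in\mathcal X$,*

$$\mathbb E[F(\bar x_n)-F^*]\le C\big(\varepsilon+\gamma\,G^2\,\mathrm{dist}(x_0,\mathcal X^*)^2\big).$$

*Proof Outline.* The details are in Appendix A. By rescaling $x$, we may assume $G=1$. Let $\nu=p$ if $p\le2$, and $\nu=1$ otherwise. Define

$$\sigma(x)=S(x,M(x)),\qquad \Psi_x(\delta)=\min\{|\delta|,\ |\delta|^\nu\sigma(x)^{1-\nu}\},$$

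with $\Psi_x(\delta)=|\delta|$ when $\sigma(x)=0$.

A shift changes the values of the objective at first order in $\delta$. The first lemma shows that it changes the quality of approximate minimizers only by the smaller amount $\Psi$.

**Lemma 2.1.** *For all $x\in\mathcal X$, $x^*\in\mathcal X^*$ and $\delta\in\mathbb R$:*

*(a) $F_\delta(x)-F_\delta(x^*)\ge-2\Psi_{x^*}(\delta)$.*

*(b) $F(x)-F^*\le\frac32[F_\delta(x)-F_\delta(x^*)]+3\Psi_{x^*}(\delta)+9\Psi_x(\delta)$.*

From now on, $\delta=\widehat m-M(x_0)$. A small deviation $\sigma(x)$ enlarges $\Psi_x$, but it also makes the mean easier to estimate. The next lemma shows that the second effect compensates for the first.

**Lemma 2.2.** *For every random point $x\in\mathcal X$, possibly depending on $\delta$,*
$$\mathbb E\,\Psi_x(\delta)\le9\varepsilon+\gamma\,\mathbb E\|x-x_0\|^2.$$

To analyze the iterations, let $x^*=\Pi_{\mathcal X^*}\{x_0\}$, $R=\|x_0-x^*\|$ and $y^*=M(x^*)+\delta\in[-1,2]$. Put

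$$\begin{gathered}
Y_k^*=(\ell(x^*,\omega_k)-y^*)_+,\qquad S_k=S(x_k,y_k),\qquad S^*=S(x^*,y^*),\\
D_k^2=\|x_k-x^*\|^2+(y_k-y^*)^2,\qquad \Lambda=\max_{k\le n}\mathbb ED_k^2.
\end{gathered}$$

If $s_k$ were equal to $S_k$, Hölder's inequality would bound $S_k-S^*$ by the conditional mean of $q_k(Y_k-Y_k^*)$. The main technical step bounds the cost of learning the scale instead.

**Lemma 2.3.** *There are $c_2,\bar c\in(0,1]$, depending only on $p$, such that the weights $w_{j,k}$ stay positive and, for all $c_1\le\bar c$ and $t\le n$,*

$$\sum_{k\le t}\mathbb E\big[S_k-S^*-q_k(Y_k-Y_k^*)+2\alpha q_k^2\big]\le Cn(\varepsilon+\gamma\Lambda).$$

*The constant $C$ does not depend on $c_1$.*

Adding the contributions of $x$, $y$ and $\theta$ gives the following inequality.

**Lemma 2.4.** *In the setting of Lemma 2.3, there is a constant $C_1$, depending on $p$ but not on $c_1$, such that for all $t\le n$,*

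$$\frac{\mathbb ED_{t+1}^2}{2\alpha}+t\,\mathbb E[F_\delta(\bar x_t)-F_\delta(x^*)]\le\frac{R^2}\alpha+C_1n(\varepsilon+\gamma\Lambda).$$

We use Lemma 2.4 twice. Together with Lemma 2.1(a), it bounds $\Lambda$. With $t=n$ and Lemma 2.1(b), it then bounds the objective gap. □

For $p\le2$, optimizing over $\varepsilon$ gives the error $\mathcal O\big(n^{-\kappa}+GR\sqrt{\log(9n)/n}\big)$. Up to a logarithm, the second term is the usual risk-neutral error, and it shrinks when the method is restarted closer to a solution.

### 2.3 Convergence Rate For Strongly Convex Problems

Three runs are enough to reach the optimal rate.

**Theorem 2.2** (Restarted ASG). *Let Assumptions 2.1 and 2.2 hold. Run ASG three times with $\varepsilon=n^{-\kappa}$, using each output as the next anchor. The final output $\widehat x$ uses $N=9n$ queries and satisfies*

$$\mu\,\mathbb E\,\mathrm{dist}(\widehat x,\mathcal X^*)^2\le\mathbb E[F(\widehat x)-F^*]\le C\Big(n^{-\kappa}+\big(G^2\gamma/\mu\big)^3\Big),$$

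*where $\gamma^3=o(n^{-\kappa})$.*

*Proof.* Let $a_i$ be the expected gap after $i$ runs. Since $0\le F(x)\le\Phi(x,1)=1$, we have $a_0\le1$. Apply Theorem 2.1 conditionally on the anchor, and then Assumption 2.2. This gives $a_{i+1}\le C\varepsilon+\chi a_i$ with $\chi=CG^2\gamma/\mu$. Hence
$$a_3\le C\varepsilon(1+\chi+\chi^2)+\chi^3.$$
The bound follows because $\varepsilon(1+\chi+\chi^2)\le3\varepsilon+3\chi^3$.

If $p\le2$, then $\gamma^3n^\kappa=n^{4\kappa-3}\log^3(9n)$, which tends to zero because $\kappa\le1/\sqrt2<3/4$. If $p>2$, then $\gamma=n^{-\kappa}\log(9n)$. □

The algorithm does not use $\mu$. The constant in the leading term of the objective gap is independent of $\mu$, $G$ and $d$.

## 3 A Matching Lower Bound

Consider the one-dimensional least-squares problems

$$\mathcal X=[-1,1],\qquad \omega=(a,b)\in[-1,1]\times[-2,2],\qquad \ell(x,\omega)=(b-ax)^2/9. \tag{3.1}$$

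They satisfy Assumption 2.1 with $G=2/3$. Let $\mathcal P$ be the set of distributions of $\omega$ for which $F(x)-\mu_px^2$ is convex, where $\mu_p=(1-(3/4)^{1/p})/36$. For each $P\in\mathcal P$ there is a unique minimizer $x_P^*$, and Assumption 2.2 holds with $\mu=\mu_p$.

**Theorem 3.1** (Lower bound). *For every $p\ge1$ and $\lambda\in(0,1]$, there is $c>0$ such that the following holds for all large $N$. Every estimator $\widehat x\in\mathcal X$ based on $N$ independent samples of $\omega$, possibly randomized, satisfies*

$$\sup_{P\in\mathcal P}\mathbb E[F(\widehat x)-F^*]\ \ge\ \mu_p\sup_{P\in\mathcal P}\mathbb E(\widehat x-x_P^*)^2\ \ge\ c\,N^{-\kappa}.$$

*Proof Outline.* We use the two-point method [15]. Call two distributions *$N$-close* if their $N$-fold products are within total variation distance $1/2$. In the first construction, an atom of the loss lies next to the mean.

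**Lemma 3.1.** *Let $1\le p<2$. For all large $N$, there are $N$-close $P,P'\in\mathcal P$ with $(x_P^*-x_{P'}^*)^2\ge c(p,\lambda)N^{-p/2}$.*

In the second construction, an unobserved outlier dominates the deviation.

**Lemma 3.2.** *Let $p>1$. For all large $N$, there are $N$-close $P,P'\in\mathcal P$ with $(x_P^*-x_{P'}^*)^2\ge c(p,\lambda)N^{-1/p}$.*

No estimator can be accurate under both distributions of such a pair. Appendix B gives the details. □

A method that makes $N$ queries can be simulated from $N$ samples. Theorems 2.2 and 3.1 therefore identify the minimax rate whenever the allowed ratio $G^2/\mu$ is fixed and exceeds a constant depending on $p$. Full access to the samples does not improve this rate.

## 4 Consequences And An Application

We first compare with the merely convex problem on a bounded set. For $p=1$ and for $p\ge2$, the choice $\varepsilon=n^{-\kappa}$ gives $\gamma=n^{-\kappa}\log(9n)$. Theorem 2.1 then attains the exponent $\kappa$ without Assumption 2.2.

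For $1<p<2$ we have $\kappa>1/2$, whereas convexity alone cannot give an exponent above $1/2$. To see this, let $Z$ be Bernoulli with parameter $w$. Then $\rho(Z)=\varphi(w):=w+\lambda w^{1/p}(1-w)$, and $\varphi'(1/4)>0$. The loss $xZ+(1-x)\varphi(1/4)$ on $[0,1]$ gives a linear objective with slope $\varphi(w)-\varphi(1/4)$. The parameters $w=1/4\pm1/(10\sqrt N)$ are $N$-close for large $N$, and they give slopes of opposite signs and size $\Theta(N^{-1/2})$. Thus *strong convexity improves the minimax exponent exactly when $1<p<2$*. The best exponent is $1/\sqrt2$, attained at $p=\sqrt2$.

Next consider risk-averse regression, with loss $(b-\langle a,x\rangle)^2$, bounded data and a bounded feasible set. Assumption 2.1 holds after scaling. Suppose that $\lambda<1$ and that $\mathbb E[aa^\top]$ is positive definite. Then $F$ is $(1-\lambda)M$ plus a convex function, so Assumption 2.2 holds and Theorem 2.2 applies.

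The three-level rate $N^{-2/3}$ of [17] is attainable uniformly under our assumptions if and only if $4/3\le p\le3/2$. For $p=2$, the order used in their experiments, the minimax rate is $N^{-1/2}$. This does not contradict their theorem, whose smoothness hypotheses exclude our examples or hold for them only with constants that grow with $N$.

## 5 Conclusion

For bounded convex Lipschitz losses and an optimally strongly convex objective, mean-semideviation minimization has minimax rate $N^{-\min\{p/2,1/p\}}$. A stochastic gradient method attains this rate in every dimension.

Several questions remain open. First, our analysis does not cover unbounded losses, such as squared losses with Gaussian data. Second, a fixed distribution can be much easier than the worst case, and it would be useful to have a method that adapts to it. Third, it is not known which property of a general coherent risk measure determines its strongly convex rate.

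## A Proof of Theorem 2.1

Throughout, $G=1$. The choices in (2.2) imply

$$n\varepsilon^p\ge1,\qquad n^{-\nu/2}\le\varepsilon,\qquad 1/\gamma\le n\varepsilon,\qquad \alpha\le c_1\varepsilon/\Gamma,\qquad \beta_j\Gamma\le\gamma. \tag{A.1}$$

We write $\mathbb E_k$ for expectation conditional on everything before iteration $k$, including $\widehat m$.

### A.1 Proof of Lemma 2.1

We first show that

$$F_\delta(x)+F_{-\delta}(x)\le2F(x)+2\Psi_x(\delta). \tag{A.2}$$

With $|\delta|$ in place of $\Psi_x(\delta)$, this follows from Lipschitz continuity in $\delta$. It remains to treat $1<p\le2$ and $\sigma=\sigma(x)>0$. For $h\ge0$ and real $t$,

$$(t+h)_+^p+(t-h)_+^p-2t_+^p=p\int_0^h\big[(t+v)_+^{p-1}-(t-v)_+^{p-1}\big]dv\le p\int_0^h(2v)^{p-1}dv\le2h^p.$$

Let $S_\pm=S(x,M(x)\pm\delta)$. Taking expectations and using concavity of the $p$-th root gives

$$\tfrac12(S_++S_-)\le(\sigma^p+|\delta|^p)^{1/p}\le\sigma+|\delta|^p\sigma^{1-p}.$$

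This proves (A.2).

The function $\delta\mapsto\inf_xF_\delta(x)$ is finite and convex. Let $\theta^*$ be a subgradient of it at zero. Then
$$e_x(\delta):=F_\delta(x)-F^*-\theta^*\delta$$
is nonnegative and convex in $\delta$, and $e_x(0)=F(x)-F^*$. Since $e_x(-\delta)\ge0$, inequality (A.2) yields

$$e_x(\delta)\le2e_x(0)+2\Psi_x(\delta). \tag{A.3}$$

In particular, $e_{x^*}(\delta)\le2\Psi_{x^*}(\delta)$. Part (a) follows from the identity $F_\delta(x)-F_\delta(x^*)=e_x(\delta)-e_{x^*}(\delta)$.

For (b), convexity and (A.3) give

$$e_x(0)\le\tfrac34e_x(\delta)+\tfrac14e_x(-3\delta)\le\tfrac34e_x(\delta)+\tfrac12e_x(0)+\tfrac12\Psi_x(3\delta).$$

Since $\Psi_x(3\delta)\le9\Psi_x(\delta)$, we obtain $e_x(0)\le\frac32e_x(\delta)+9\Psi_x(\delta)$. Substituting $e_x(\delta)\le F_\delta(x)-F_\delta(x^*)+2\Psi_{x^*}(\delta)$ completes the proof. □

### A.2 Proof of Lemma 2.2

Let $v=\operatorname{Var}\ell(x_0,\omega)\le1$. If $v=0$, then $\delta=0$. Otherwise write $\delta=\xi\sqrt{v/n}$, where $\mathbb E\xi^2=1$. For each fixed $x$,

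$$\operatorname{Var}\ell(x,\omega)\le\mathbb E|\ell(x,\omega)-M(x)|=2\,\mathbb E(\ell(x,\omega)-M(x))_+\le2\sigma(x).$$

Lipschitz continuity then gives $v\le4\sigma(x)+2\|x-x_0\|^2$. So one of the following cases holds.

- If $\sigma(x)\ge v/8$, then $\Psi_x(\delta)\le8^{\nu-1}v^{1-\nu/2}|\xi|^\nu n^{-\nu/2}\le8\varepsilon|\xi|^\nu$.
- If $\|x-x_0\|^2\ge v/4$, then $\Psi_x(\delta)\le2|\xi|\,\|x-x_0\|/\sqrt n\le\gamma\|x-x_0\|^2+\varepsilon\xi^2$, by (A.1).

The sum of these two bounds is valid for all $x$ simultaneously. Taking expectations proves the lemma. □

### A.3 Proof of Lemma 2.3

If $p=1$, then $\mathbb E_k[q_kY_k]=S_k$, $\mathbb E_k[q_kY_k^*]\le S^*$ and $\alpha q_k^2\le\varepsilon$. This proves the claim, so assume $p>1$.

We choose a small constant $c_0\le1/28$ first, and then $c_2\le c_0$ small in terms of $c_0$ and $p$. Until the last sentence of this proof, the constants $C$ are independent of $c_0,c_1,c_2$. Note that $Y_k,Y_k^*\in[0,2]$, that the grid lies in $[\varepsilon,3]$, and that

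$$|Y_k-Y_k^*|\le\sqrt2D_k,\qquad |S_k-S^*|\le\sqrt2D_k.$$

**Step 1: the weights.** By (A.1), $\beta_i\le c_2\varepsilon^{p-1}\log(ei)\le Cc_2(i\varepsilon)^{p-1}$. For small $c_2$, therefore,

$$\beta_i\le c_0/2,\qquad \beta_i\big(2/(i\varepsilon)\big)^{p-1}\le c_0\qquad(1\le i\le J). \tag{A.4}$$

Suppose the current weights are positive, so that $s_k\in[\varepsilon,3]$. If $s_k\le i\varepsilon$, then $r_{i,k}\ge-3$. Otherwise,
$$r_{i,k}\ge-s_kq_k^{p'}=-Y_k^ps_k^{1-p}\ge-2^p(i\varepsilon)^{1-p}.$$
In both cases $\beta_ir_{i,k}\ge-2c_0$, so the weights remain positive.

The definition of $s_k$ gives $\sum_i\beta_iw_{i,k}r_{i,k}=0$. The total weight is therefore constant, and it is at most one.

Let $j\ge1$ be the smallest index with $s^*:=j\varepsilon\ge S^*$. This index is determined before the first iteration, and $s^*\le S^*+\varepsilon$. Write $\beta=\beta_j$ and $L=\log(ej)$, and define
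$$Q_k=\beta^{-1}\log(1+\beta r_{j,k}).$$
Since $w_{j,t+1}\le1$,

$$\sum_{k\le t}Q_k\le\frac{\log(2j^2)}\beta\le\frac{2n\varepsilon}{c_2}. \tag{A.5}$$

**Step 2: two sources of curvature.** Fix an iteration and drop the index $k$, except in $\mathbb E_k$. Let $q^*=(Y^*/s^*)^{p-1}$ and $u=S/s$. Then

$$sq^{p'}=qY,\qquad \mathbb E_kq^{p'}=u^p,\qquad \mathbb E_k(q^*)^{p'}\le1,\qquad \mathbb E_k[q^*Y^*]\le s^*,\qquad \beta q^*\le c_0.$$

Define the nonnegative quantities

$$\begin{aligned}
W&=\int_s^S\big((v/s)^{p-1}-1\big)dv=\frac{su^p}p+\frac s{p'}-S,\\
B&=\int_{q^*}^q\big(s^*v^{p'-1}-Y^*\big)dv=\frac{s^*q^{p'}}{p'}-qY^*+\frac{q^*Y^*}p.
\end{aligned}$$

Also let

$$A=r_{j,k}-B=\frac{s-s^*}{p'}-\frac{q(Y-Y^*)}{p'}+\frac{(q-q^*)Y^*}p. \tag{A.6}$$

Direct substitution gives

$$S-S^*-\mathbb E_k[q(Y-Y^*)]=\mathbb E_kA-W+\frac{s^*}{p'}+\frac{\mathbb E_k[q^*Y^*]}p-S^*\le\mathbb E_kA-W+\varepsilon. \tag{A.7}$$

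For $a>0$ and $z\ge0$, we have $|z^a-1|\ge\min\{a,1\}\,|z-1|/\max\{z,1\}$. Hence, for $t_0>0$ and $t\ge0$,

$$\int_{t_0}^t\big((v/t_0)^a-1\big)dv\ge\frac{\min\{a,1\}\,(t-t_0)^2}{2\max\{t,t_0\}}.$$

When $Y^*>0$, the integrand of $B$ equals $Y^*((v/q^*)^{p'-1}-1)$. Applying the last inequality to $W$ and $B$ gives

$$(S-s)^2\le CW,\qquad (q-q^*)^2(Y^*)^2\le C\max\{q,q^*\}\,B. \tag{A.8}$$

The second inequality is trivial when $Y^*=0$.

We also need two moment bounds. Let $u_0=(2p)^{1/(p-1)}$. The formula for $W$ shows that

$$\mathbb E_k[qY]=su^p\le2pW\qquad\text{if }u\ge u_0. \tag{A.9}$$

If $p\le2$, then $q^2\le1+q^{p'}$. If $p>2$, then $q^2\le(2/\varepsilon)^{p-2}q^{p'}$. The same bounds hold for $q^*$, so

$$\mathbb E_kq^2\le C\Gamma(1+u^p),\qquad \mathbb E_k(q^*)^2\le C\Gamma. \tag{A.10}$$

**Step 3: samples with $\beta q\le c_0$.** By (A.6), $|A|\le3+4\max\{q,q^*\}$, and so $|\beta A|\le7c_0\le1/4$. Let $B'=\min\{B,1/(4\beta)\}$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,

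$$Q\ge\beta^{-1}\log\big(1+\beta(A+B')\big)\ge A+B'/2-2\beta A^2. \tag{A.11}$$

If $Y\ge Y^*$, then $q|Y-Y^*|\le q\min\{Y,\sqrt2D\}$. Otherwise $q|Y-Y^*|\le|q-q^*|Y^*+\sqrt2q^*D$. Consequently,

$$|A|\le|s-s^*|+q\min\{Y,\sqrt2D\}+\sqrt2q^*D+2|q-q^*|Y^*.$$

By (A.8) and $\beta\max\{q,q^*\}\le c_0$,

$$\beta(q-q^*)^2(Y^*)^2\le\min\{Cc_0B,\ 4c_0^2/\beta\}\le Cc_0B'.$$

For small $c_0$, this contribution to $2\beta A^2$ is absorbed by $B'/2$ in (A.11). We obtain

$$A\le Q+8\beta\Big[(s-s^*)^2+q^2\min\{Y,\sqrt2D\}^2+2(q^*)^2D^2\Big]. \tag{A.12}$$

**Step 4: samples with $\beta q>c_0$.** We show that $A\le Q$ for these samples. This is what permits the factor $\log(ej)$ in $\beta_j$, which removes the logarithm from (A.5).

We have $c_0<\beta q\le2^{p-1}c_2L$. By taking $c_2$ small, we may therefore assume that $j$ exceeds any threshold depending on $p$ and $c_0$. Moreover,
$$q>c_0/\beta\ge\max\{2,\ \varepsilon^{1-p}/L\}.$$
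It follows that $Y/s=q^{p'-1}\ge1/(\varepsilon L^{p'-1})$. For large $j$, this gives $s\le2\varepsilon L^{p'-1}\le s^*/2$. Hence, again for large $j$,

$$\beta r_{j,k}\ge\frac{\beta q^{p'}s^*}{4p'}\ge\frac{c_0\,j}{4p'L^{p'-1}}\ge\sqrt{ej}.$$

Thus $Q\ge L/(2\beta)=n\varepsilon/(2c_2)\ge\varepsilon^{1-p}/(2c_2)$. On the other hand, $|A|\le7(2/\varepsilon)^{p-1}$. For small $c_2$, we conclude that $A\le Q$.

**Step 5: taking expectations.** We bound the three error terms in (A.12). By (A.8) and (A.4),
$$\beta(s-s^*)^2\le C(c_0W+\beta D^2+\varepsilon).$$
By (A.10), $\beta D^2\,\mathbb E_k(q^*)^2\le C\beta\Gamma D^2$. By (A.10) and (A.9), respectively,

$$\mathbb E_k\big[\beta q^2\min\{Y,\sqrt2D\}^2\,\mathbf 1\{\beta q\le c_0\}\big]\le
\begin{cases}C\beta\Gamma D^2&\text{if }u\le u_0,\\ 2c_0\,\mathbb E_k[qY]\le4pc_0W&\text{if }u>u_0.\end{cases}$$

Steps 3 and 4 and (A.1) now give
$$\mathbb E_kA\le\mathbb E_kQ+C(\varepsilon+\gamma D^2+c_0W).$$

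Finally, (A.9) implies $u^p\le u_0^p+2pW/\varepsilon$. With (A.10) and (A.1), this gives $2\alpha\,\mathbb E_kq^2\le Cc_1(\varepsilon+W)$. Substituting into (A.7),

$$S-S^*-\mathbb E_k[q(Y-Y^*)]+2\alpha\,\mathbb E_kq^2\le\mathbb E_kQ+C(\varepsilon+\gamma D^2)+\big(C(c_0+c_1)-1\big)W.$$

The last term is nonpositive when $c_0$ and $\bar c$ are small. Summing over $k$, taking expectations and applying (A.5) proves the lemma. □

### A.4 Proof of Lemma 2.4

Write $z_k=(x_k,y_k)$, $z^*=(x^*,y^*)$ and $\bar h_k=M(x_k)+\delta-y_k$. Integrating subgradients of a convex function along a segment recovers its increment, so $\mathbb E_kh_k=\bar h_k$. Also,

$$|h_k|\le\|x_k-x_1\|+|y_k-y_1|\le\sqrt2(D_k+D_1),$$

so $\mathbb Eh_k^2\le8\Lambda$. Since $y_1-y^*=M(x_0)-M(x^*)$, we have $D_1^2\le2R^2$.

Let
$$g_k=\big((\theta_k+\lambda q_k)\widetilde\nabla\ell(x_k,\omega_k),\ 1-\theta_k-\lambda q_k\big).$$
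Then $\|g_k\|^2\le4+4\lambda q_k^2$. Nonexpansiveness of projections gives

$$\sum_{k\le t}\langle g_k,z_k-z^*\rangle\le\frac{2R^2-D_{t+1}^2}{2\alpha}+2\alpha t+2\alpha\lambda\sum_{k\le t}q_k^2. \tag{A.13}$$

We have $q_k(\ell(x_k,\omega_k)-y_k)=q_kY_k$ and $\ell(x^*,\omega_k)-y^*\le Y_k^*$. Together with convexity of $\ell$, these imply

$$\mathbb E_k\langle g_k,z_k-z^*\rangle\ge y_k-y^*+\theta_k\bar h_k+\lambda\,\mathbb E_k[q_k(Y_k-Y_k^*)].$$

Combine this with (A.13) and with $\lambda$ times the inequality of Lemma 2.3. Since $\alpha\le\varepsilon$,

$$\frac{\mathbb ED_{t+1}^2}{2\alpha}+\sum_{k\le t}\mathbb E\big[\Phi(z_k)-\Phi(z^*)+\theta_k\bar h_k\big]\le\frac{R^2}\alpha+Cn(\varepsilon+\gamma\Lambda). \tag{A.14}$$

The projection inequality for $\theta_k$, maximized over comparison points in $[0,1]$, gives

$$\Big(\sum_{k\le t}h_k\Big)_+\le\sum_{k\le t}\theta_kh_k+\frac1{2\gamma}+\frac\gamma2\sum_{k\le t}h_k^2.$$

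The variables $h_k-\bar h_k$ are martingale differences, so
$$\mathbb E\Big|\sum_{k\le t}(h_k-\bar h_k)\Big|\le\sqrt{8n\Lambda}\le\frac1{2\gamma}+4n\gamma\Lambda.$$
Therefore

$$\mathbb E\Big(\sum_{k\le t}\bar h_k\Big)_+\le\sum_{k\le t}\mathbb E[\theta_k\bar h_k]+n\varepsilon+8n\gamma\Lambda. \tag{A.15}$$

Let $\bar y_t=\frac1t\sum_{k\le t}y_k$. By convexity, and because $\Phi$ is nondecreasing and 1-Lipschitz in $y$,

$$\frac1t\sum_{k\le t}\Phi(z_k)+\frac1t\Big(\sum_{k\le t}\bar h_k\Big)_+\ge\Phi(\bar x_t,\bar y_t)+\big(M(\bar x_t)+\delta-\bar y_t\big)_+\ge F_\delta(\bar x_t).$$

Since $\Phi(z^*)=F_\delta(x^*)$, the lemma follows from (A.14) and (A.15). □

### A.5 Proof of Theorem 2.1

Fix $c_1=\min\{\bar c,1/(4C_1)\}$. All steps of the algorithm are bounded, so $\Lambda<\infty$. Lemmas 2.1(a) and 2.2 give
$$\mathbb E[F_\delta(\bar x_t)-F_\delta(x^*)]\ge-18\varepsilon-2\gamma R^2.$$
Insert this into Lemma 2.4, maximize over $t$, and use $\alpha n\gamma=c_1$. We get

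$$\gamma\Lambda\le2\gamma R^2+2c_1\big(18\varepsilon+2\gamma R^2+C_1\varepsilon+C_1\gamma\Lambda\big).$$

Hence $\gamma\Lambda\le C(\varepsilon+\gamma R^2)$. Lemma 2.4 with $t=n$ now yields

$$\mathbb E[F_\delta(\bar x_n)-F_\delta(x^*)]\le C(\varepsilon+\gamma R^2).$$

Since $\mathbb E\|\bar x_n-x_0\|^2\le2\Lambda+2R^2$, Lemma 2.2 gives the same bound for $\mathbb E\Psi_{\bar x_n}(\delta)$ and $\mathbb E\Psi_{x^*}(\delta)$. Lemma 2.1(b) completes the proof. □

## B Proof of Theorem 3.1

We drop the factor $1/9$ in (3.1), which does not change the minimizers. Hölder's inequality gives

$$F(x)=\max_{q\ge0,\ \|q\|_{p'}\le1}\mathbb E\big[(1+\lambda q-\lambda\mathbb Eq)\,\ell(x,\omega)\big]. \tag{B.1}$$

If $\sigma(x)>0$, the maximum is attained at $q=((\ell(x,\omega)-M(x))_+/\sigma(x))^{p-1}$, read as $\mathbf 1\{\ell>M\}$ when $p=1$. The weights in (B.1) are nonnegative. Thus, for this $q$, a subgradient of $F$ at $x$ is

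$$g(x)=(1-\lambda\mathbb Eq)M'(x)+\lambda\,\mathbb E[q\,\ell'(x,\omega)]. \tag{B.2}$$

If $g(x)<0$, every minimizer is at least $x$.

### B.1 Proof of Lemma 3.1

Let $t=1/(4\sqrt N)$ and $\eta=t^{1-p/2}$. For large $N$, we have $t\le1/8$ and $\eta\le1/2$. Consider the following two distributions.

| $(a,b)$ | $(\eta,1)$ | $(1,-\eta)$ | $(0,0)$ | $(0,\sqrt{3-\eta^2})$ |
|---|---|---|---|---|
| Loss | $(1-\eta x)^2$ | $(x+\eta)^2$ | $0$ | $3-\eta^2$ |
| $P$ | $1/4$ | $1/4$ | $1/4$ | $1/4$ |
| $P'$ | $1/4$ | $1/4$ | $1/4+t$ | $1/4-t$ |

We have $\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)=8t^2=1/(2N)$. By Pinsker's inequality, the distributions are $N$-close.

The third loss never exceeds the mean, so in (B.1) we may require $q$ to vanish on the third atom. Then $\mathbb Eq\le(3/4)^{1/p}$. The second atom shows that every such quadratic in (B.1) has leading coefficient at least $(1-(3/4)^{1/p})/4=9\mu_p$. Hence $P,P'\in\mathcal P$.

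Under $P$, the mean is $M(x)=1+(1+\eta^2)x^2/4$. At $x=0$, only the fourth loss exceeds the mean, and that loss is constant. Thus $g(0)=0$ and $x_P^*=0$.

Under $P'$, the mean is smaller by $t(3-\eta^2)$. Take $x=ct^{p/2}$ with $c=\lambda/24$. Then $\eta x=ct$ and $x^2\le c^2t$. The first loss therefore exceeds the mean by at least
$$2t-2ct-c^2t/2\ge t.$$
The second loss is below the mean, and $\sigma(x)\le3$. So $q\ge t^{p-1}/3$ on the first atom, and $q=0$ on the second. Since $0\le M'(x)\le x$, formula (B.2) gives

$$g(x)\le x-\frac\lambda4\cdot\frac{t^{p-1}}3\cdot2\eta(1-\eta x)\le\Big(c-\frac\lambda{12}\Big)t^{p/2}<0.$$

Therefore $x_{P'}^*\ge ct^{p/2}$, which proves the lemma. □

### B.2 Proof of Lemma 3.2

Let $a\equiv1$. Then $F(x)-x^2=\rho(b^2-2bx)$ is convex, so every distribution of $b$ gives a member of $\mathcal P$. Set
$$h=\lambda/4,\qquad \pi=1/(2N),\qquad \tau=(c\,\pi^{1/p})^{1/2},$$
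where $c>0$ satisfies $6(8c)^{p-1}=h/4$.

Under $P$, let $b=\pm\tau$ with probabilities $(1\pm h)/2$. Under $P'$, replace $b$ by $1$ with probability $\pi$. The distributions are $N$-close because $N\pi=1/2$.

Under $P$, we have $\mathbb Eb=h\tau$ and $\sigma(x)\ge|x|\,\mathbb E|b-\mathbb Eb|=|x|\tau(1-h^2)$. Hence

$$F(x)-F(0)\ge x^2+\tau|x|\big(\lambda(1-h^2)-2h\big)\ge x^2,$$

and $x_P^*=0$.

Under $P'$, take $x=h\tau/4$. For large $N$ we have $\pi\le\tau$, so $h\tau/2\le\mathbb Eb\le2\tau$. The losses at $b=\pm\tau$ are at most $4\tau^2$. The loss at $b=1$ exceeds the mean by at least $1/2$ for large $N$, so $\sigma(x)\ge\pi^{1/p}/2$.

At $b=\pm\tau$, it follows that $q\le(8c)^{p-1}$ and $b-\mathbb Eb\ge-3\tau$. At $b=1$, we have $q(b-\mathbb Eb)\ge0$. By (B.2),

$$g(x)=2x-2\,\mathbb Eb-2\lambda\,\mathbb E[q(b-\mathbb Eb)]\le\frac{h\tau}2-h\tau+6\tau(8c)^{p-1}<0.$$

Thus $(x_{P'}^*)^2\ge h^2\tau^2/16$, which proves the lemma. □

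### B.3 Proof of Theorem 3.1

Use Lemma 3.1 if $p\le\sqrt2$, and Lemma 3.2 otherwise. The resulting minimizers are separated by a distance $\Delta$ with $\Delta^2\ge c(p,\lambda)N^{-\kappa}$.

The events $|\widehat x-x_P^*|<\Delta/2$ and $|\widehat x-x_{P'}^*|<\Delta/2$ are disjoint. Since $P$ and $P'$ are $N$-close, under one of them the error is at least $\Delta/2$ with probability at least $1/4$. The mean squared error under that distribution is at least $\Delta^2/16$. Assumption 2.2 gives the bound on the objective gap. □

## References

[1] K. Balasubramanian, S. Ghadimi and A. Nguyen. Stochastic multilevel composition optimization algorithms with level-independent convergence rates. *SIAM J. Optim.*, 2022.

[2] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[3] A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

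[4] D. Dentcheva, S. Penev and A. Ruszczyński. Statistical estimation of composite risk functionals and risk optimization problems. *Ann. Inst. Statist. Math.*, 2017.

[5] T. van Erven and W. Koolen. MetaGrad: multiple learning rates in online learning. *NeurIPS*, 2016.

[6] P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

[7] E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *J. Mach. Learn. Res.*, 2014.

[8] Z. Jia, G. Lan and Z. Zhang. Nearly optimal $L_p$ risk minimization. arXiv:2407.15368.

[9] W. Jiang, B. Wang, Y. Wang, L. Zhang and T. Yang. Optimal algorithms for stochastic multi-level compositional optimization. *ICML*, 2022.

[10] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[11] D. Kalogerias and W. Powell. Recursive optimization of convex risk measures: mean-semideviation models. arXiv:1804.00636.

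[12] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[13] A. Ruszczyński. A stochastic subgradient method for nonsmooth nonconvex multi-level composition optimization. arXiv:2001.10669.

[14] A. Shapiro, D. Dentcheva and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, 2009.

[15] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] M. Wang, E. X. Fang and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Math. Program.*, 2017.

[17] S. Yang, M. Wang and E. X. Fang. Multi-level stochastic gradient methods for nested composition optimization. arXiv:1801.03600.

[18] Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076.
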